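\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\operatorname{Sym}}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\begin{document}

\title{Certifying contraction via a single test vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, De Persis and Tesi showed that a data-dependent semidefinite program, when feasible, returns a feedback that makes an unknown nonlinear system contractive on a given set. Their theorem assumes noise-free data, a constant input matrix, a drift spanned by a known dictionary, and a known bound on the Jacobian of the dictionary over that set. We prove it, with the same hypotheses and the same rate, by evaluating the matrix inequality of the program at one explicit vector. The proof uses no Schur complement, no Petersen's lemma and no case distinction. Appending entries to the vector proves their theorems for data with bounded noise and for remainders with bounded samples and bounded Jacobian. Under their additional equality constraint, the original vector also handles disturbances of known frequencies and integral controllers.
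\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{irect} data-driven control computes a feedback law from recorded trajectories, usually by solving a semidefinite program (SDP). For linear plants, the approach rests on expressing the closed loop through combinations of the recorded samples \cite{willems,formulas}. Noise in the samples is then treated with tools from robust control, such as multipliers \cite{berberich}, the matrix S-lemma \cite{slemma} and Petersen's lemma \cite{petersen,bisoffi}.

The approach extends to nonlinear plants whose drift is a combination of known functions \cite{cancellation}. For these plants contraction is an attractive design goal, because it forces trajectories to approach one another and makes no reference to an equilibrium \cite{lohmiller,pavlov}. Hu, De Persis and Tesi \cite{hdt} gave an SDP that enforces contraction from data, provided that the nonlinear functions obey a known Jacobian bound. Their result has since been used for harmonic output regulation \cite{harmonic} and event-triggered control \cite{event}.

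{\it Contribution and related works.}
This note gives a shorter proof of the main theorem of \cite{hdt}. The theorems below belong to \cite{hdt}; our contribution is the way they are proved.

The original proof takes two Schur complements of a linear matrix inequality (LMI), applies a congruence, distinguishes two cases and invokes Petersen's lemma. The same route is followed in \cite[Proposition 2]{event}. For noisy data, \cite{hdt} adds a third Schur complement and a second use of Petersen's lemma. The shortest earlier argument known to us appears in the discussion of more general nonlinearities in \cite[Section III-C]{hdt}. It treats noise-free data with a representation lemma, one Schur complement and two congruences. Its model-based counterpart is in \cite[Appendix A]{shima}; see also \cite{dalto,giaccagli}.

We leave the LMI as it stands and evaluate it once, at a vector built from the Jacobian of the nonlinearity. The value obtained is the quantity that must be shown to be nonpositive, plus a term that is nonnegative by hypothesis. Noise and remainders each add one more such term, so they require no further tool.

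The ingredients are classical. Evaluating an LMI at the signals produced by an uncertainty is the elementary direction of the S-procedure \cite{boyd}. The vector of sample weights in our proof is the parametrization of \cite{formulas,cancellation}, applied to one direction. For noise-free data, our test vector merges the three transformations of \cite[Section III-C]{hdt} into one step, and the gain over that argument is modest. The gain is larger for noisy data. Section \ref{sec:comparison} gives a detailed comparison.

{\it Outline.}
Section \ref{sec:setup} fixes the setting, and Section \ref{sec:main} proves the main theorem. Noisy data and remainders are treated in Section \ref{sec:noise}, known frequencies and integral control in Section \ref{sec:freq}. No proof depends on an external result.

{\it Notation.}
We write $(a,b,\ldots)$ for the column vector that stacks $a,b,\ldots$, and $|a|$ for the Euclidean norm. The Jacobian of a map $Q$ is $Q'$. The symbols $\succ$ and $\preceq$ refer to the order on symmetric matrices, $\lambda_{\max}$ is the largest eigenvalue, and $\Sym(M):=M+M^\top$. A block $\star$ is determined by symmetry. To \emph{evaluate} an inequality $M\preceq N$ at a vector $\zeta$ means to deduce $\zeta^\top M\zeta\le\zeta^\top N\zeta$.

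\section{Set-up and problem formulation}\label{sec:setup}

As in \cite{hdt}, the plant is
\begin{equation}\label{plant}
\dot x=f(x)+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where neither $f$ nor the constant matrix $B$ is known.

\begin{assumption}\label{ass:Z}
There are a known continuously differentiable map $Q\colon\R^n\to\R^{s-n}$ and a matrix $A\in\R^{n\times s}$ such that $f(x)=AZ(x)$, where $Z(x):=(x,Q(x))$.
\end{assumption}

\smallskip
\noindent\emph{Dataset.} Samples $(x_i,u_i,\dot x_i)$ are recorded at times $t_i$, $i=0,\ldots,T-1$. Let $U_0$, $Z_0$ and $X_1$ be the matrices with columns $u_i$, $Z(x_i)$ and $\dot x_i$, respectively. In the absence of noise,
\begin{equation}\label{data}
X_1=AZ_0+BU_0 .
\end{equation}

\noindent\emph{Problem.} Under the feedback $u=KZ(x)$, the closed-loop vector field has the Jacobian
\begin{equation}\label{F}
F(x):=(A+BK)Z'(x).
\end{equation}
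The task is to certify, for a gain $K$ computed from the data, the following property.

\begin{definition}\label{def}
A system whose vector field has Jacobian $F(x)$ with respect to the state is \emph{exponentially contractive} on $\mathcal X\subseteq\R^n$, with metric $P^{-1}\succ0$ and rate $\beta>0$, if
\begin{equation}\label{contr}
F(x)^\top P^{-1}+P^{-1}F(x)\preceq-\beta P^{-1}\quad\forall x\in\mathcal X .
\end{equation}
\end{definition}

Every vector of $\R^n$ has the form $Pv$, so \eqref{contr} says that
\begin{equation}\label{goal}
2v^\top F(x)Pv\le-\beta\,v^\top Pv\quad\forall x\in\mathcal X,\ \forall v\in\R^n .
\end{equation}

\section{Control design}\label{sec:main}

\subsection{Contractivity from data}

The statement below is \cite[Theorem 1]{hdt}. We include in it the rate obtained in the proof given there.

\begin{theorem}\label{thm:main}
Consider system \eqref{plant} under Assumption \ref{ass:Z}, with data satisfying \eqref{data}. Let $\mathcal X\subseteq\R^n$ and $R_Q\in\R^{n\times\tau}$ satisfy
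\begin{equation}\label{bound}
Q'(x)^\top Q'(x)\preceq R_QR_Q^\top\quad\forall x\in\mathcal X .
\end{equation}
Suppose that a symmetric $P\in\R^{n\times n}$, matrices $Y_1\in\R^{T\times n}$ and $G_2\in\R^{T\times(s-n)}$, and a scalar $\alpha>0$ solve
\begin{subequations}\label{sdp}
\begin{align}
&P\succ0,\quad Z_0Y_1=\begin{bmatrix}P\\0\end{bmatrix},\quad
Z_0G_2=\begin{bmatrix}0\\I_{s-n}\end{bmatrix},\label{sdp-eq}\\
&\begin{bmatrix}
\Sym(X_1Y_1)+\alpha I_n&\star&\star\\
G_2^\top X_1^\top&-I_{s-n}&\star\\
R_Q^\top P&0&-I_\tau
\end{bmatrix}\preceq0 .\label{sdp-lmi}
\end{align}
\end{subequations}
Set
\begin{equation}\label{K}
K:=U_0\begin{bmatrix}Y_1P^{-1}&G_2\end{bmatrix},\qquad
\beta:=\frac{\alpha}{\lambda_{\max}(P)} .
\end{equation}
Then $u=KZ(x)$ makes \eqref{plant} exponentially contractive on $\mathcal X$, with metric $P^{-1}$ and rate $\beta$.
\end{theorem}

\emph{Proof.} Fix $x\in\mathcal X$ and $v\in\R^n$, and put
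\begin{equation}\label{test}
q:=Q'(x)Pv,\quad r:=R_Q^\top Pv,\quad g:=Y_1v+G_2q .
\end{equation}
By \eqref{sdp-eq}, $Z_0g=(Pv,q)=Z'(x)Pv$. By \eqref{K}, $U_0g=K(Pv,q)$. Hence
\begin{equation}\label{key}
(AZ_0+BU_0)\,g=F(x)Pv ,
\end{equation}
that is, $X_1g=F(x)Pv$. Evaluating \eqref{sdp-lmi} at $(v,q,r)$ gives
\begin{equation}\label{value}
2v^\top X_1g+\alpha|v|^2+\big(|r|^2-|q|^2\big)\le0 ,
\end{equation}
since the third block row and column contribute $2|r|^2-|r|^2$. By \eqref{bound}, $|q|\le|r|$. Therefore
\[
2v^\top F(x)Pv\le-\alpha|v|^2\le-\beta\,v^\top Pv ,
\]
which is \eqref{goal}. \qedp

\subsection{Discussion}

\subsubsection*{On the test vector}
Think of $Pv$ as a displacement of the state. Then $q$ is the resulting displacement of the nonlinear terms, and $|r|$ is the bound that \eqref{bound} places on $|q|$. The entries of $g$ are weights on the $T$ samples that reproduce the displacements of $Z$ and $u$. The plant is linear in $Z$ and $u$, so the same weights reproduce the displacement of $\dot x$. This is \eqref{key}.

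\subsubsection*{On the absence of Petersen's lemma}
For arbitrary $v,q,r$, the quadratic form of \eqref{sdp-lmi} equals
\[
v^\top Hv-|q-G_2^\top X_1^\top v|^2-|r-R_Q^\top Pv|^2 ,
\]
where
\[
H:=\Sym(X_1Y_1)+\alpha I_n+X_1G_2G_2^\top X_1^\top+PR_QR_Q^\top P .
\]
The two Schur complements of \cite{hdt} maximize this form over $r$ and $q$, which leaves $H\preceq0$. The conclusion, however, concerns the particular value $q=Q'(x)Pv$, and Petersen's lemma serves to bring that value back. The lemma thus undoes one of the Schur complements, and both steps can be dropped.

\subsubsection*{On condition \eqref{bound}}
The alternatives to \eqref{bound} proposed in \cite[Section III-C]{hdt} are handled in the same way. We keep \eqref{sdp-eq} and $K$, so that $X_1g=F(x)Pv$ still holds.

\begin{enumerate}
\item[(1)] \emph{Quadratic bounds.} Let $Q'^\top RQ'+\Sym(SQ')\preceq\Omega$ on $\mathcal X$, with $R$ symmetric and $\Omega\succeq0$. Replace \eqref{sdp-lmi} by
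\[
\begin{bmatrix}
\Sym(X_1Y_1)+\alpha I_n&\star&\star\\
G_2^\top X_1^\top-S^\top P&-R&\star\\
\Omega^{1/2}P&0&-I_n
\end{bmatrix}\preceq0 .
\]
Evaluation at $(v,q,\Omega^{1/2}Pv)$ gives \eqref{value} with the term in parentheses replaced by
\[
v^\top P\Omega Pv-2v^\top PSq-q^\top Rq .
\]
This is nonnegative by the assumed bound evaluated at $Pv$, and \eqref{goal} follows. Monotone nonlinearities are the case $R=0$, $\Omega=0$.

\item[(2)] \emph{Polytopic bounds.} Let $Q'(x)$ lie in the convex hull of $Q_1,\ldots,Q_\nu$ for all $x\in\mathcal X$, and fix $\beta>0$. For each $j$, impose \eqref{sdp-lmi} with $\beta P$ in place of $\alpha I_n$, with $Q_j$ in place of $R_Q^\top$, and with $\tau=s-n$. Evaluation at $(v,Q_jPv,Q_jPv)$ gives
\[
2v^\top X_1(Y_1v+G_2Q_jPv)\le-\beta\,v^\top Pv .
\]
The left side is affine in $Q_j$, so we may replace $Q_j$ by $Q'(x)$. The result is \eqref{goal}.
\end{enumerate}

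\subsubsection*{On general nonlinear systems}
The extension in \cite[Theorem 2]{hdt} concerns $\dot x=A\mathcal Z(\xi)$, where $\xi=(x,u)$ and $\mathcal Z(\xi)=(\xi,\mathcal Q(\xi))$, with $\dot u$ as the new input. The extended system
\[
\dot\xi=\begin{bmatrix}A\\0\end{bmatrix}\mathcal Z(\xi)+\begin{bmatrix}0\\I_m\end{bmatrix}\dot u
\]
has the form \eqref{plant}, and that theorem is Theorem \ref{thm:main} written for it.

\subsection{Comparison with other proofs and an example}\label{sec:comparison}

Table \ref{tab} counts the steps applied to the LMI in each proof. The proofs in \cite{hdt} also quote a data-based representation of the closed loop from \cite{cancellation}. Here its role is played by the two products $Z_0g$ and $U_0g$.

\begin{table}[t]
\caption{Steps applied to the LMI}\label{tab}
\centering
\begin{tabular}{l|ccc|cc}
&\multicolumn{3}{c|}{Noise-free data}&\multicolumn{2}{c}{Noisy data}\\
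&\cite{hdt}&\cite[III-C]{hdt}&Here&\cite{hdt}&Here\\\hline
Schur complements&2&1&0&3&0\\
Congruences, evaluations&1&2&1&1&1\\
Petersen's lemma&1&0&0&2&0\\
Case distinctions&1&0&0&1&0
\end{tabular}
\end{table}

The steps removed are elementary. In particular, \cite{hdt} needs only the easy half of Petersen's lemma, which is a completion of squares. The saving is that no intermediate matrix inequality is formed at all. Each of the hypotheses \eqref{bound} and \eqref{sdp-lmi} is evaluated once, and the only estimate added is $v^\top Pv\le\lambda_{\max}(P)|v|^2$. All three can be tight at the same time, as the next example shows.

\begin{example}
Take $\dot x=\sin x+u$, with $Q(x)=\sin x$, $R_Q=1$ and $\mathcal X=\R$. The samples $(x_0,u_0)=(\pi,-2\pi)$ and $(x_1,u_1)=(\pi/2,-\pi)$ give
\[
Z_0=\begin{bmatrix}\pi&\pi/2\\0&1\end{bmatrix},\qquad
X_1=\begin{bmatrix}-2\pi&1-\pi\end{bmatrix}.
\]
Choose $P=1$, $\alpha=2$, $Y_1=(1/\pi,0)$ and $G_2=(-1/2,1)$. Then \eqref{sdp-eq} holds, $X_1Y_1=-2$ and $X_1G_2=1$. The quadratic form of \eqref{sdp-lmi} is $-(v-q)^2-(v-r)^2$, so \eqref{sdp} is solved. We obtain $K=[\,-2\ \ 0\,]$, $\beta=2$ and $F(x)=\cos x-2$. At $x=0$ the test vector is $(v,v,v)$, and \eqref{goal} holds with equality. The rate in \eqref{K} therefore cannot be increased in general.
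\end{example}

\section{Contractivity with noisy data and remainders}\label{sec:noise}

\subsection{Noisy data}

Let the plant be
\begin{equation}\label{plant-d}
\dot x=AZ(x)+Bu+Ed ,
\end{equation}
where $E$ is known and $d$ is an unmeasured function of time. If $D_0$ is the matrix with columns $d(t_i)$, then \eqref{data} becomes
\begin{equation}\label{data-d}
X_1=AZ_0+BU_0+ED_0 .
\end{equation}
The closed-loop Jacobian is still \eqref{F}.

\begin{assumption}\label{ass:D}
$D_0D_0^\top\preceq\Delta\Delta^\top$ for a known matrix $\Delta$.
\end{assumption}

For scalars $\alpha,\mu>0$, write
\[
M:=\Sym(X_1Y_1)+\alpha I_n+\mu E\Delta\Delta^\top E^\top .
\]
The next statement is \cite[Theorem 3]{hdt}. Its proof adds one block to the test vector.

\begin{theorem}\label{thm:noise}
Consider system \eqref{plant-d}, and let Assumptions \ref{ass:Z} and \ref{ass:D} and condition \eqref{bound} hold. Suppose that $P,Y_1,G_2$ and $\alpha,\mu>0$ satisfy \eqref{sdp-eq} and
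\begin{equation}\label{lmi-d}
\begin{bmatrix}
M&\star&\star&\star\\
G_2^\top X_1^\top&-I_{s-n}&\star&\star\\
R_Q^\top P&0&-I_\tau&\star\\
Y_1&G_2&0&-\mu I_T
\end{bmatrix}\preceq0 .
\end{equation}
With $K$ and $\beta$ as in \eqref{K}, the feedback $u=KZ(x)$ makes \eqref{plant-d} exponentially contractive on $\mathcal X$, with metric $P^{-1}$ and rate $\beta$.
\end{theorem}

\emph{Proof.} Fix $x\in\mathcal X$ and $v\in\R^n$. Define $q,r,g$ by \eqref{test}, and put $w:=-D_0^\top E^\top v$. Identity \eqref{key} used only \eqref{sdp-eq} and \eqref{K}, so by \eqref{data-d},
\[
v^\top X_1g+w^\top g=v^\top(X_1-ED_0)g=v^\top F(x)Pv .
\]
At $(v,q,r,w)$, the quadratic form of \eqref{lmi-d} is the left side of \eqref{value} plus $\mu|\Delta^\top E^\top v|^2+2w^\top g-\mu|w|^2$. Hence
\begin{multline}\label{value-d}
2v^\top F(x)Pv+\alpha|v|^2+\big(|r|^2-|q|^2\big)\\
+\mu\big(|\Delta^\top E^\top v|^2-|w|^2\big)\le0 .
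\end{multline}
The two terms in parentheses are nonnegative, by \eqref{bound} and Assumption \ref{ass:D}. Thus $2v^\top F(x)Pv\le-\alpha|v|^2\le-\beta\,v^\top Pv$. \qedp

\subsection{Remainders}

Now suppose that the dictionary misses part of the drift:
\begin{equation}\label{plant-r}
\dot x=AZ(x)+Bu+d(x),
\end{equation}
where $Z$ is as before and $d\colon\R^n\to\R^n$ is continuously differentiable and unknown. Then \eqref{data-d} holds with $E=I_n$ and with $d(x_i)$ as the columns of $D_0$. The closed-loop Jacobian is $F(x)+d'(x)$. The following is \cite[Theorem 4]{hdt}, where condition \eqref{bound} is implicit in the use of $R_Q$.

\begin{theorem}\label{thm:rem}
Consider system \eqref{plant-r}. Let Assumption \ref{ass:D} and condition \eqref{bound} hold, and let $R_D\in\R^{n\times\tau_d}$ satisfy $d'(x)^\top d'(x)\preceq R_DR_D^\top$ for all $x\in\mathcal X$. Suppose that $P,Y_1,G_2$ and $\alpha,\mu>0$ satisfy \eqref{sdp-eq} and, with $E=I_n$ in $M$,
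\begin{equation}\label{lmi-r}
\begin{bmatrix}
M&\star&\star&\star\\
\left[\begin{smallmatrix}G_2^\top X_1^\top\\I_n\end{smallmatrix}\right]&-I_s&\star&\star\\[1mm]
\left[\begin{smallmatrix}R_Q^\top\\R_D^\top\end{smallmatrix}\right]P&0&-I_{\tau+\tau_d}&\star\\[1mm]
Y_1&[\,G_2\ \ 0\,]&0&-\mu I_T
\end{bmatrix}\preceq0 .
\end{equation}
With $K$ and $\beta$ as in \eqref{K}, the feedback $u=KZ(x)$ makes \eqref{plant-r} exponentially contractive on $\mathcal X$, with metric $P^{-1}$ and rate $\beta$.
\end{theorem}

\emph{Proof.} Keep $x,v,q,r,w$ from the previous proof, and put $q_d:=d'(x)Pv$ and $r_d:=R_D^\top Pv$, so that $|q_d|\le|r_d|$. At $(v,q,q_d,r,r_d,w)$, the quadratic form of \eqref{lmi-r} is the left side of \eqref{value-d} plus
\[
2v^\top q_d+\big(|r_d|^2-|q_d|^2\big).
\]
Dropping the three nonnegative terms in parentheses leaves
\[
2v^\top\big(F(x)+d'(x)\big)Pv\le-\alpha|v|^2\le-\beta\,v^\top Pv ,
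\]
as required. \qedp

\section{Disturbances of known frequencies and integral control}\label{sec:freq}

Suppose that each entry of $d$ in \eqref{plant-d} is a linear combination of known functions $\phi_1,\ldots,\phi_\sigma$ of time. In \cite{hdt} these are constants and the sines and cosines of known frequencies. Let $W$ be the $\sigma\times T$ matrix with entries $\phi_j(t_i)$. Then, for some unknown matrix $\Phi$,
\begin{equation}\label{data-w}
X_1=AZ_0+BU_0+\Phi W .
\end{equation}
The next statement gives \cite[Theorem 5]{hdt}. It needs no bound on $\Phi$.

\begin{theorem}\label{thm:freq}
Let Assumption \ref{ass:Z} and conditions \eqref{bound} and \eqref{data-w} hold. Suppose that $P,Y_1,G_2$ and $\alpha>0$ satisfy \eqref{sdp} and $W[\,Y_1\ \ G_2\,]=0$. Then \eqref{contr} holds for the Jacobian \eqref{F}, with $K$ and $\beta$ as in \eqref{K}.
\end{theorem}

\emph{Proof.} The vector $g$ in \eqref{test} satisfies $Wg=0$. By \eqref{key} and \eqref{data-w}, $X_1g=F(x)Pv$. The remaining lines of the proof of Theorem \ref{thm:main} apply unchanged. \qedp

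\smallskip
Finally, consider \eqref{plant-d} with a constant disturbance $d$, an output $y=CZ(x)\in\R^p$, and the integrator $\dot\xi=y-y_*$, where $y_*$ is a constant reference. Put $\mathcal Z(x,\xi):=(x,\xi,Q(x))$. Let $\mathcal Z_0$ and $\mathcal Z_1$ have columns $\mathcal Z(x_i,\xi_i)$ and $(\dot x_i,y_i)$, and let $\mathbf 1$ be the row of $T$ ones. We recover \cite[Theorem 6]{hdt}.

\begin{corollary}
Let Assumption \ref{ass:Z} and condition \eqref{bound} hold. In \eqref{sdp}, replace $n,s,Z_0,X_1,R_Q$ by $n+p$, $s+p$, $\mathcal Z_0$, $\mathcal Z_1$, $\left[\begin{smallmatrix}R_Q\\0\end{smallmatrix}\right]$, and add the constraint $\mathbf 1[\,Y_1\ \ G_2\,]=0$. For any solution of this program and $K$ as in \eqref{K}, the feedback $u=K\mathcal Z(x,\xi)$ makes the plant with the integrator exponentially contractive on $\mathcal X\times\R^p$.
\end{corollary}

\emph{Proof.} Choose matrices $\mathcal A,\mathcal B$ such that
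\[
\big(AZ(x)+Bu,\ CZ(x)\big)=\mathcal A\mathcal Z(x,\xi)+\mathcal Bu
\]
for all $x,\xi,u$. The extended vector field differs from this expression by a constant, and
\[
\mathcal Z_1=\mathcal A\mathcal Z_0+\mathcal BU_0+(Ed,0)\,\mathbf 1 .
\]
The Jacobian of $Q$ with respect to $(x,\xi)$ is $[\,Q'(x)\ \ 0\,]$. It satisfies \eqref{bound} on $\mathcal X\times\R^p$ with $\left[\begin{smallmatrix}R_Q\\0\end{smallmatrix}\right]$ in place of $R_Q$. Theorem \ref{thm:freq} with $W=\mathbf 1$ gives the claim. \qedp

\section{Conclusions}

The main theorem of \cite{hdt} follows from one evaluation of its LMI. So do the five other contractivity theorems of that paper, each under its own hypotheses. In every case the test vector lists the signals produced by the nonlinearity and by the noise, and each assumed bound contributes one nonnegative term. We have not revisited the feasibility of the programs or the convergence of trajectories. Since the metric and the rate are unchanged, the consequences of contractivity drawn in \cite{hdt} are unaffected.

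\begin{thebibliography}{99}

\bibitem{willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{formulas} C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, pp.~909--924, 2020.

\bibitem{berberich} J.~Berberich, A.~Koch, C.~W. Scherer, and F.~Allg\"ower, ``Robust data-driven state-feedback design,'' in \emph{Proc. Amer. Control Conf.}, 2020.

\bibitem{slemma} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~1, pp.~162--175, 2022.

\bibitem{petersen} I.~R. Petersen, ``A stabilization algorithm for a class of uncertain linear systems,'' \emph{Syst. Control Lett.}, vol.~8, no.~4, pp.~351--357, 1987.

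\bibitem{bisoffi} A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol.~145, 110537, 2022.

\bibitem{cancellation} C.~De~Persis, M.~Rotulo, and P.~Tesi, ``Learning controllers from data via approximate nonlinearity cancellation,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~10, pp.~6082--6097, 2023.

\bibitem{lohmiller} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

\bibitem{pavlov} A.~Pavlov, A.~Pogromsky, N.~van~de~Wouw, and H.~Nijmeijer, ``Convergent dynamics, a tribute to Boris Pavlovich Demidovich,'' \emph{Syst. Control Lett.}, vol.~52, pp.~257--261, 2004.

\bibitem{hdt} Z.~Hu, C.~De~Persis, and P.~Tesi, ``Enforcing contraction via data,'' \emph{IEEE Trans. Autom. Control}, vol.~70, pp.~8076--8091, 2025. Theorem and section numbers refer to the revised version of arXiv:2401.07819.

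\bibitem{harmonic} Z.~Hu, C.~De~Persis, J.~W. Simpson-Porco, and P.~Tesi, ``Data-driven harmonic output regulation of a class of nonlinear systems,'' arXiv:2408.13914, 2024.

\bibitem{event} H.~Chen, C.~De~Persis, A.~Bisoffi, and P.~Tesi, ``Event-triggered control of nonlinear systems from data,'' arXiv:2512.01938, 2025.

\bibitem{shima} R.~Shima, A.~Davydov, and F.~Bullo, ``Contractivity analysis and control design for Lur'e systems: Lipschitz, incrementally sector bounded, and monotone nonlinearities,'' arXiv:2503.20177, 2025.

\bibitem{dalto} L.~D'Alto and M.~Corless, ``Incremental quadratic stability,'' \emph{Numer. Algebra Control Optim.}, vol.~3, pp.~175--201, 2013.

\bibitem{giaccagli} M.~Giaccagli, V.~Andrieu, S.~Tarbouriech, and D.~Astolfi, ``LMI conditions for contraction, integral action, and output feedback stabilization for a class of nonlinear systems,'' \emph{Automatica}, vol.~154, 111106, 2023.

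\bibitem{boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. Philadelphia, PA: SIAM, 1994.

\end{thebibliography}

\end{document}
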